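# Sparsity Limits for Improving on Augmented Inverse Probability Weighting for a Quantile with Missing Response and Bounded Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Wang (2020) showed that a sparse model for a missing response can yield a quantile estimator with smaller asymptotic variance than the augmented inverse probability weighted (AIPW) estimator. Their main theorem allows sparsity $s$ up to about $n^{1/8}$. We determine how far such a gain can extend. We assume a continuous, sub-Gaussian exponential family with a bounded sparse index, bounded and well-conditioned covariates, a known selection probability bounded away from zero, and a dimension that is polynomial in $n$ and at least $n^2$. If $s\log^{3/2}n=o(n^{3/4})$, an estimator calibrated on sparse half-spaces reduces the AIPW variance by a fixed fraction throughout the model. If $s\log n/n^{3/4}\to\infty$, no estimator has local asymptotic minimax risk below the AIPW variance, around any fixed interior model padded with noise covariates. A convex program achieves a gain when $s\log n=o(n^{1/2})$. Under the planted clique hypothesis, and provided the fixed model can be sampled efficiently, no polynomial-time estimator achieves one when $s\ge n^{1/2+c}$ for a constant $c>0$.

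## 1. Introduction

For a marginal quantile of a response that is missing at random, the usual benchmark is the efficiency bound of Firpo (2007). It is the asymptotic variance of the AIPW estimator, whose high-dimensional theory is given by Belloni et al. (2017) and Kallus, Mao and Uehara (2020). The bound places no restriction on the conditional distribution of the response.

Much is known about the sparsity needed for root-$n$ estimation of a mean or a regression coefficient. Sufficient conditions appear in Athey, Imbens and Wager (2018), Liu, Wang and Wang (2023) and Meza (2025). Lower bounds appear in Cai and Guo (2017) and Bradic et al. (2019), and computational barriers in Xie and Huang (2026). These lower bounds concern rates of convergence.

Su and Wang (2020) found an improvement in the constant. They assume a sparse single index model for the conditional distribution, with bounded covariates and bounded eigenvalues. Their quantile estimator can then have a variance strictly below Firpo's bound. Their main theorem requires $s^4\log p=o(\sqrt n)$, and they note that the sparsity condition can be relaxed.

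We ask for the largest sparsity at which any estimator can obtain such a gain. Bounds on rates cannot answer this question, because the rate is root-$n$ at every sparsity when the selection probability is known.

Higher-order orthogonality suggests that the gain should last up to nearly linear sparsity. A correction of order $k$ leaves a bias of order $k+1$ in the first-stage error (Waterman and Lindsay, 1996; Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2024). Higher-order corrections cost variance (see also Escanciano and Terschuur, 2026), but in our setting every finite order stays below Firpo's bound.

We show that under the covariate conditions of Su and Wang the gain ends earlier. Consider the exponential family model of Section 3, with known selection probability, $n^2\le p\le n^{C_0}$ and $s=n^\gamma$. Our results for the local minimax risk are as follows.

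| Sparsity | Gain over AIPW | Computation |
|---|---|---|
| $\gamma<1/2$ | possible | a convex program suffices |
| $1/2<\gamma<3/4$ | possible | not in polynomial time, assuming planted clique and a samplable base law |
| $3/4\le\gamma<1$ | impossible | AIPW is optimal |

The upper bound rests on a new tail bound for prediction error. We force the residuals to be small on every sparse half-space, and show that the error at a new point then exceeds $t$ with probability at most $(s/n)^2t^{-4}$, up to logarithms. No fourth moment condition on linear combinations of the covariates is used. Residual constraints of this general kind appear in Davies and Kovac (2001), Candès and Tao (2007) and Hébert-Johnson et al. (2018). Our sparsification step is Maurey's sampling argument, as used by Schapire et al. (1998).

Both lower bounds rest on one family of distributions, in which subpopulations of probability about $n^{-1/2}$ are hidden among the covariates. They allow a correctly specified sparse model to imitate an arbitrary local misspecification. The computational argument follows the approach of Berthet and Rigollet (2013). It borrows the conversion of edges to normal variables from Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018), and the use of a contraction with added noise from Brennan and Bresler (2020).

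Section 2 defines the estimators, and Section 3 states the conditions and theorems. Section 4 constructs the least favorable distributions. Section 5 gives an example. The Appendix contains the proofs.

## 2. Methodology

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between lines. A sequence is *negligible* if it is $o(n^{-a})$ for every $a$. For a function, $\|\cdot\|_2$ is the $L_2$ norm. Moments of a fitted function are taken over a new observation with the fit held fixed. TV denotes total variation distance.

We observe $n$ independent copies of $(X,\delta,\delta Y)$, where $X\in\mathbb R^p$ and $\delta$ indicates that $Y$ is observed. Write $\pi(x)=P(\delta=1\mid X=x)$. Given $X$, the response has density $f(y,m(X))$, where $m(x)=x^\top\beta$ and
$$f(y,u)=\exp\{uy-\kappa(u)\}f_0(y),\qquad h(q,u)=\int_{-\infty}^qf(y,u)\,dy. \tag{2.1}$$
The density $f_0$ is known, as are constants $B$ and $c_0$ with $|m(X)|\le B$ and $\pi(X)\ge c_0$.

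The target is the $\tau$-quantile $q_0=q(P)$ of $Y$, for a fixed $\tau\in(0,1)$. It lies between the $\tau$-quantiles of $f(\cdot,-B)$ and $f(\cdot,B)$. Fix a compact interval $\mathcal Q$ on which $f_0>0$ and which has these two points in its interior.

Let $e_0=1,e_1(\cdot;u),e_2(\cdot;u),\dots$ be the orthonormal polynomials of $f(\cdot,u)$. Define
$$h_j(q,u)=\int_{-\infty}^qe_j(y;u)f(y,u)\,dy,\qquad \psi_k(y;q,u)=\sum_{j=1}^kh_j(q,u)e_j(y;u),$$
and put $\psi_\infty(y;q,u)=I[y\le q]-h(q,u)$. Thus $\psi_k$ is the projection of $\psi_\infty$ on polynomials of degree at most $k$. It is the order-$k$ correction of Bonhomme, Jochmans and Weidner (2024), specialized to (2.1).

For $j\ge1$, let $\mathcal H_j$ be the finite collection of half-spaces
$$\{x:\ \pm x_{i_1}\pm\dots\pm x_{i_j}>a\},\qquad a\in\{0,1,\dots,j\},$$
where indices may repeat. Split the sample into two halves, and let $A_0$ be a large constant. Steps 1 and 2 are carried out on each half $\mathcal I$.

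**Step 1.** With $\lambda=A_0\sqrt{\log n/n}$, let $\tilde\beta$ minimize
$$\frac1n\sum_{i\in\mathcal I}\delta_i\{\kappa(X_i^\top b)-Y_iX_i^\top b\}+\lambda\|b\|_1\quad\text{subject to}\quad\max_{i\in\mathcal I}|X_i^\top b|\le B .$$

**Step 2.** Put $N(H)=\sum_{i\in\mathcal I}\delta_iI[X_i\in H]$. Let $\hat\beta$ minimize $\|b-\tilde\beta\|_1$ subject to
$$\Big|\sum_{i\in\mathcal I}\delta_i\{Y_i-\kappa'(X_i^\top b)\}I[X_i\in H]\Big|\le A_0\sqrt{N(H)\,j\log n},\qquad H\in\mathcal H_j,\ j\le n. \tag{2.2}$$
If no point is feasible, set $\hat\beta=\tilde\beta$.

**Step 3.** Let $\hat m(x)$ be $x^\top\hat\beta$ truncated to $[-B,B]$. If Step 2 is omitted, use $\tilde\beta$ instead. Let $\hat\pi$ be $\pi$ or an estimate of it. Write $\hat m_i$ and $\hat\pi_i$ for the values at $X_i$ of the fits from the half that does not contain $i$. Put
$$\hat F_k(q)=\frac1n\sum_{i=1}^n\Big\{h(q,\hat m_i)+\frac{\delta_i}{\hat\pi_i}\psi_k(Y_i;q,\hat m_i)\Big\}.$$
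The estimator $\hat q_k$ is any $q\in\mathcal Q$ with $|\hat F_k(q)-\tau|\le1/(c_0n)$, and is arbitrary if there is none.

The case $k=\infty$ is the cross-fitted AIPW estimator. Without Step 2, the method needs only a convex program and a bisection. Step 2 has exponentially many constraints.

## 3. Asymptotic Properties

Fix $B>0$, $c_0\in(0,1)$ and $C_0$. Throughout, $p\le n^{C_0}$, $s\ge1$, and the family (2.1) satisfies the following condition.

**(C.1)** $f_0$ is positive and continuous on an open interval and zero outside it. The function $\kappa$ is finite on $\mathbb R$, and $\sup\kappa''<\infty$.

Let $\mathcal P_n(s)$ be the set of laws of $(X,\delta,Y)$ that satisfy the next three conditions.

**(C.2)** Model (2.1) holds with $\|\beta\|_0\le s$ and $|X^\top\beta|\le B$ almost surely.

**(C.3)** $\delta$ is independent of $Y$ given $X$, and $\pi(X)\ge c_0$.

**(C.4)** $\|X\|_\infty\le1$, and the eigenvalues of $E[XX^\top]$ lie in $[c_0,1/c_0]$.

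When $\pi$ is estimated we also need the following condition, which is trivial for $\hat\pi=\pi$.

**(C.5)** $c_0\le\hat\pi\le1$ and $s\log^{3/2}n\,\|\hat\pi-\pi\|_2^2=o_p(1)$.

**Remark 1.** Condition (C.1) covers the normal linear model with unit variance, which Su and Wang use in their numerical work. It also covers every positive continuous $f_0$ on a bounded interval. Conditions (C.3) and (C.4) are their (A.2) and (A.4), and the bound on the index corresponds to their (A.3)(i).

**Theorem 1.** *Suppose $s\log^3n=o(n)$ and $A_0$ is large enough. With probability tending to one, uniformly over $\mathcal P_n(s)$, the fit from Steps 1 and 2 satisfies*
$$P\{|\hat m(X)-m(X)|>t\}\le\frac{Cs^2\log^3n}{n^2t^4}\qquad\text{for all }t>0. \tag{3.1}$$

For fixed $t$, the usual $L_2$ rate and Chebyshev's inequality give only $s\log n/n$. That bound reaches $n^{-1/2}$ near $s=n^{1/2}$, whereas (3.1) reaches it near $s=n^{3/4}$.

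Put $T=E[f(q_0,m(X))]$. For $1\le k\le\infty$, define
$$\sigma_k^2(P)=\frac{V_k}{T^2},\qquad V_k=\operatorname{Var}\{h(q_0,m(X))\}+E\Big[\frac{\psi_k(Y;q_0,m(X))^2}{\pi(X)}\Big].$$
Then $\sigma_\infty^2$ is Firpo's bound.

**Theorem 2.** *Let $P_n\in\mathcal P_n(s)$ be any sequence, let $A_0$ be large enough, and assume (C.5). Then*
$$\sqrt n\,\{\hat q_k-q(P_n)\}/\sigma_k(P_n)\xrightarrow{d}N(0,1)$$
*in each of the following cases.*

| $k$ | Step 2 | Sparsity condition |
|---|---|---|
| $1$ | omitted | $s\log n=o(n^{1/2})$ |
| $2$ | used | $s\log^{3/2}n=o(n^{2/3})$ |
| $4$ | used | $s\log^{3/2}n=o(n^{3/4})$ |
| $\infty$ | omitted | $s\log^3n=o(n)$ |

*For each finite $k$ there is $c>0$ such that $\sigma_k^2(P)\le(1-c)\sigma_\infty^2(P)$ for all $n$ and all $P\in\mathcal P_n(s)$.*

Our lower bounds are local. A *base law* is a law $P_0$ of $(Z,\delta,Y)$, with $Z$ of fixed dimension $d$, that satisfies (C.2)–(C.4) with room to spare. This means that its index $m_0(z)=z^\top\beta_0$ has $\operatorname{ess\,sup}|m_0(Z)|<B$, and that the eigenvalues of $E[ZZ^\top]$ lie in $(c_0,1/c_0)$. Denote its selection probability by $\pi_0$.

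Let $P_{0,n}$ be the law in which $X=(Z,W)$ and $W$ consists of $p-d$ fair signs, independent of each other and of $(Z,\delta,Y)$. For $s\ge d$, define
$$\mathcal N_n(s)=\{P\in\mathcal P_n(s):\ \pi(z,w)=\pi_0(z),\ \mathrm{TV}(P,P_{0,n})\le n^{-1/10}\},$$
$$\mathcal R(\hat q)=\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{P\in\mathcal N_n(s)}E_P\min\big[n\{\hat q-q(P)\}^2,M\big].$$
An estimator may use full knowledge of $P_0$, and hence of $\pi$. In each case of Theorem 2, with $\hat\pi=\pi$, the limit in $n$ exists and
$$\mathcal R(\hat q_k)=\sigma_k^2(P_0). \tag{3.2}$$

**Theorem 3.** *Suppose $s\log n/n^{3/4}\to\infty$ and $p\ge n^{3/2+c}$ for some $c>0$. For every base law $P_0$ and every sequence of estimators,*
$$\mathcal R(\hat q)\ge\sigma_\infty^2(P_0).$$

The next theorem uses the standard detection form of the planted clique hypothesis (Brennan, Bresler and Huleihel, 2018).

**(PC)** Let $K_N\le N^{1/2-c}$ for some $c>0$. Compare the random graph $G(N,1/2)$ with the same graph after a clique is planted on $K_N$ uniformly chosen vertices. For every randomized polynomial-time test, the two acceptance probabilities differ by $o(1)$.

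A polynomial-time estimator is a randomized algorithm that reads the data rounded to polynomially many binary digits. Call $P_0$ *samplable* if a draw from it, rounded to $j$ digits, can be simulated within TV distance $1/j$ in time polynomial in $j$.

**Theorem 4.** *Assume (PC). Suppose $s\ge n^{1/2+c}$ and $p\ge n^{1+c}$ for some $c>0$, with $p$ computable in time polynomial in $n$. For every samplable base law $P_0$ and every polynomial-time estimator,*
$$\mathcal R(\hat q)\ge\sigma_\infty^2(P_0).$$

**Remark 2.** The lower bounds also apply to estimators that do not know $\pi$, including that of Su and Wang. They remain true if $s$ is required to bound the support of Su and Wang's dual vector $\eta^*$ as well; see Section 4. Theorem 2 needs a known or accurately estimated $\pi$, so it does not share their robustness to the selection probability.

**Remark 3.** The covariate conditions matter. Suppose all unit linear combinations of $X$ were uniformly sub-Gaussian and $\pi$ were known. Then Step 1 and Lemma 4 below would give a gain whenever $s\log n=o(n^{k/(k+1)})$ for some fixed $k$. Theorem 3 shows that under (C.4) alone no method can do this.

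Theorems 2 and 3 locate the threshold within a factor $\sqrt{\log n}$. We do not close that gap, and we do not determine the optimal constant below the threshold.

## 4. Derivation of the least favorable distributions

Fix a base law. Take rational numbers $t_0=0,t_1,\dots,t_L$ with $|t_l|<B-\operatorname{ess\,sup}|m_0|$, and polynomials $a_0,\dots,a_L$ with rational coefficients. We shall imitate a perturbation of $P_0$ in the direction
$$g(z,y)=\sum_{l=0}^La_l(z)e^{t_ly}. \tag{4.1}$$
Let $\alpha$ range over a finite set $\mathcal A$ of rationals containing zero. Choose an integer $A$ larger than every $|\alpha a_l(z)|$ with $\|z\|_\infty\le1$, and put
$$\omega_0(z)=1+n^{-1/2}\alpha a_0(z),\qquad\omega_l(z)=n^{-1/2}\{A+\alpha a_l(z)\}\quad(l\ge1).$$
These weights are positive for large $n$.

Let the integer $s_*$ and the number $\theta>0$ satisfy
$$3s_*\le s,\qquad s_*\theta\to\infty,\qquad\rho^2:=s_*\theta^2\le n^{-1/4},\qquad n^{1/2}\rho^2\to\infty. \tag{4.2}$$
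Put $b_l=t_l/(s_*\theta)$ and $\zeta=n^{-1/4}/\log n$. For a set $S$ of coordinates of $W$, call the triple $(S,\vartheta,\xi)$ *admissible* if
$$\big||S|/s_*-1\big|\le\zeta,\qquad|\vartheta/\theta-1|\le\zeta,\qquad|\xi-1|\le1/\log n .$$
This tolerance is needed only for Theorem 4.

Introduce a latent label $\ell\in\{0,\dots,L\}$. Let $P^*$ be the law of $(Z,\delta,Y,\ell,W)$ whose density, relative to $P_{0,n}$ times counting measure, is proportional to
$$\xi^{I[l\ge1]}\,\omega_l(z)\prod_{j\in S}\frac{\exp\{(b_l+\vartheta y)w_j\}}{\cosh b_l}. \tag{4.3}$$
The selection probability is still $\pi_0(Z)$. Three further facts follow by viewing (4.3) as a function of $y$, viewing it as a function of $w$, and averaging it over $w$.

**(F1)** Given $(Z,\ell,W)$, the response has density $f(\cdot,X^\top\beta)$, where $\beta=(\beta_0,\vartheta1_S)$. The sparse model therefore holds exactly.

**(F2)** Given $(Z,\delta,Y,\ell)$, the signs $W_j$ are independent. Their mean is $\mu=\tanh(b_\ell+\vartheta Y)$ for $j\in S$ and zero otherwise.

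**(F3)** The density of $(Z,\delta,Y,\ell)$ relative to $P_0$ times counting measure is proportional to $\xi^{I[l\ge1]}\omega_l(z)\tilde r_l(y)$, where
$$\tilde r_l(y)=\{\cosh(b_l+\vartheta y)/\cosh b_l\}^{|S|}.$$

When $|S|=s_*$, $\vartheta=\theta$ and $\xi=1$, write $r_l$ for $\tilde r_l$ and $Q_\alpha$ for the law in (F3). The first lemma says that the problem without $W$ is as hard as the nonparametric one.

**Lemma 1.** *For each $\epsilon>0$ one can choose (4.1), $\mathcal A$ and an integer $M$ with the following property. Under (4.2), every randomized estimator based on $n$ copies of $(Z,\delta,\delta Y)$ satisfies*
$$\liminf_n\max_{\alpha\in\mathcal A}E_{Q_\alpha}\min\big[n\{\hat q-q(Q_\alpha)\}^2,M\big]\ge\sigma_\infty^2(P_0)-\epsilon .$$

Let $P^\dagger$ be the law of $(X,\delta,Y)$ under $P^*$, conditioned on $|X^\top\beta|\le B$.

**Lemma 2.** *Under (4.2), the following hold uniformly over $\alpha\in\mathcal A$ and admissible triples. The probability $P^*(|X^\top\beta|>B)$ is negligible, $P^\dagger\in\mathcal N_n(s)$ for large $n$, and $q(P^\dagger)=q(Q_\alpha)+o(n^{-1/2})$. Moreover,*
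$$|S|\,E^*\mu^2\le C(\rho^2+n^{-1/2}\rho^{-2}). \tag{4.4}$$

It remains to show that an estimator cannot tell $W$ from noise. The information in one column of the data about its membership in $S$ is governed by $nE^*\mu^2$. The first term in (4.4) comes from the dependence of $Y$ on $W$, and the second from the rare subpopulations. They balance at $\rho^2=n^{-1/4}$, where $nE^*\mu^2\le Cn^{3/4}/s_*$. This gives the exponent in Theorem 3.

Under $P^\dagger$, the coordinates of $W$ outside $S$ are fair signs independent of everything else. They decouple in the quadratic criterion that defines $\eta^*$ in Su and Wang. Hence $\|\eta^*\|_0\le d+|S|+1\le s$, as claimed in Remark 2.

## 5. An Example

Take the normal family, $\tau=1/2$, and the base law with $Z=1$, $\beta_0=0$ and no missing responses. Let $\phi$ be the standard normal density and $\mathrm{He}_j$ the Hermite polynomials. Then $T=\phi(0)$ and $h_j(0,0)=-\phi(0)\mathrm{He}_{j-1}(0)/\sqrt{j!}$. Therefore
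$$\sigma_1^2=\sigma_2^2=1,\qquad\sigma_4^2=7/6,\qquad\sigma_\infty^2=\{2\phi(0)\}^{-2}\approx1.571 .$$
The last number is the asymptotic variance of the sample median.

Let $p=n^2$. For $s=n^{0.4}$, a convex program gives risk $1$. Risk $1$ remains attainable for $s=n^{0.6}$, and risk $7/6$ for $s=n^{0.7}$. In these two cases, however, (PC) implies that no polynomial-time estimator improves on the sample median. For $s=n^{0.75}$, no estimator does.

## Appendix. Proof of Main Results

By (C.1), the residual $\varepsilon=Y-\kappa'(m(X))$ is conditionally sub-Gaussian given $(X,\delta)$, with variance proxy $\sup\kappa''$. In particular, $Y$ is sub-Gaussian uniformly over the model.

### Proof of Theorem 1

We first approximate level sets of linear functions by sparse half-spaces. We then use this approximation twice, once for each step of the estimator.

**Lemma 3.** *Let $n$ be large, $v\in\mathbb R^p$ and $0<t<R=\|v\|_1$. There are $j\le CR^2t^{-2}\log n$ and $H\in\mathcal H_j$ such that*

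1. *$X_i^\top v>t/2$ for every sample point $X_i\in H$;*
2. *$P(X^\top v>t)\le P(X\in H)+1/n$.*

*Proof.* Take $j=\lceil512R^2t^{-2}\log n\rceil$. Draw indices $i_1,\dots,i_j$ independently with probabilities $|v_i|/R$, and put $U(x)=\sum_r\operatorname{sign}(v_{i_r})x_{i_r}$.

For each $x\in[-1,1]^p$, Hoeffding's inequality shows that $|RU(x)/j-x^\top v|\le t/8$ fails with probability at most $2n^{-4}$. By a union bound and Markov's inequality, some draw satisfies this inequality at every sample point and outside a set of $P$-probability $1/n$.

Since $R/j\le t/4$ and $t<R$, there is an integer $a\in[0,j]$ with $Ra/j\in[5t/8,7t/8]$. Take $H=\{U>a\}$. Wherever the approximation holds, $x^\top v>t$ implies $x\in H$, and $x\in H$ implies $x^\top v>t/2$. ∎

**(a) A uniform event.** We have $|\mathcal H_j|\le(j+1)(2p)^j\le n^{Cj}$ and $EN(H)\ge c_0|\mathcal I|P(X\in H)$. Apply the Chernoff bound to $N(H)$, the sub-Gaussian tail bound to the residual sums, and a union bound. For large $A_0$, with probability $1-O(1/n)$, the following hold for all $j\ge1$ and $H\in\mathcal H_j$:
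$$nP(X\in H)\le C\{N(H)+j\log n\},$$
$$\Big|\sum_{i\in\mathcal I}\delta_i\varepsilon_iI[X_i\in H]\Big|\le A_0\sqrt{N(H)j\log n},\qquad\Big\|\frac1n\sum_{i\in\mathcal I}\delta_i\varepsilon_iX_i\Big\|_\infty\le\frac\lambda2 .$$
We work on this event. For $v$, $t$ and $H$ as in Lemma 3,
$$nP(X^\top v>t)\le C\{N(H)+R^2t^{-2}\log^2n\}. \tag{A.1}$$

**(b) Step 1.** By Lemma 3, $N(H)\le\sum_{i\in\mathcal I}\delta_iI[X_i^\top v>t/2]$. Apply (A.1) to $v$ and $-v$, multiply by $2t$, and integrate over $R/\sqrt n<t<R$. Since $|X^\top v|\le R$, we obtain, for all $v$,
$$E(X^\top v)^2\le\frac Cn\sum_{i\in\mathcal I}\delta_i(X_i^\top v)^2+\frac{C\|v\|_1^2\log^3n}{n}. \tag{A.2}$$
This is a restricted eigenvalue bound of the kind proved by Rudelson and Zhou (2013).

Now let $v=\tilde\beta-\beta$, and let $S_0$ be the support of $\beta$. The vector $\beta$ is feasible in Step 1, and $\kappa''\ge c$ on $[-B,B]$. Comparing the two objective values gives
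$$\frac cn\sum_{i\in\mathcal I}\delta_i(X_i^\top v)^2\le\frac{3\lambda}2\|v_{S_0}\|_1-\frac\lambda2\|v_{S_0^c}\|_1 .$$
Hence $\|v\|_1\le4\sqrt s\|v\|_2$. By (A.2) and $s\log^3n=o(n)$,
$$c_0\|v\|_2^2\le C\lambda\sqrt s\|v\|_2+o(1)\|v\|_2^2 .$$
Together with (C.4), this yields
$$E\{X^\top(\tilde\beta-\beta)\}^2\le Cs\log n/n,\qquad\|\tilde\beta-\beta\|_1\le Cs\sqrt{\log n/n}. \tag{A.3}$$

**(c) Step 2.** The vector $\beta$ satisfies (2.2). Thus $v=\hat\beta-\beta$ has
$$R=\|v\|_1\le2\|\tilde\beta-\beta\|_1\le Cs\sqrt{\log n/n}.$$
Since $|\hat m-m|\le\min(|X^\top v|,2B)$, it suffices to treat $t<\min(R,2B)$. Take $j$ and $H$ from Lemma 3.

At each sample point in $H$ we have $\kappa'(X_i^\top\hat\beta)-\kappa'(X_i^\top\beta)\ge ct$, because $\kappa'$ is increasing and $\kappa''$ is bounded below on $[-B,2B]$. If $j\le n$, both $\hat\beta$ and $\beta$ satisfy (2.2) for $H$. Subtracting gives
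$$ctN(H)\le2A_0\sqrt{N(H)j\log n},$$
so $N(H)\le Cjt^{-2}\log n$. If $j>n$, this last bound is trivial. Now (A.1) gives
$$nP(X^\top v>t)\le CR^2t^{-4}\log^2n .$$
The same argument applies to $-v$. Substituting the bound on $R$ proves (3.1). ∎

### Proof of Theorem 2 and (3.2)

**Lemma 4.** *Let $P_n\in\mathcal P_n(s)$. Suppose the fits from each half satisfy $|\hat m|\le B$ and $c_0\le\hat\pi\le1$, are $L_2$-consistent, and have $\|\hat m-m\|_2\|\hat\pi-\pi\|_2=o_p(n^{-1/2})$. If $k<\infty$, suppose also that $E|\hat m-m|^{k+1}=o_p(n^{-1/2})$. Then $\sqrt n\{\hat q_k-q(P_n)\}/\sigma_k(P_n)\to N(0,1)$ in distribution.*

*Proof.* We first bound the bias. For $u,u'\in[-B,B]$,
$$h(q,u')-h(q,u)-\int\psi_k(y;q,u)f(y,u')\,dy=\int(\psi_\infty-\psi_k)(y;q,u)f(y,u')\,dy .$$
The right side vanishes for $k=\infty$. For finite $k$, its derivatives in $u'$ of orders $0,\dots,k$ vanish at $u'=u$, because $\partial_u^jf/f$ is a polynomial of degree $j$ in $y$. By Taylor's theorem it is $O(|u-u'|^{k+1})$, uniformly on $\mathcal Q$.

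Put $\varphi(q;m,\pi)=h(q,m(X))+\delta\psi_k(Y;q,m(X))/\pi(X)$, and let $F$ be the distribution function of $Y$. It follows that
$$\sup_{q\in\mathcal Q}|E\varphi(q;\hat m,\hat\pi)-F(q)|\le C\|\hat m-m\|_2\|\hat\pi-\pi\|_2+CE|\hat m-m|^{k+1}=o_p(n^{-1/2}),$$
where the last summand is absent for $k=\infty$.

Next condition on one half. Let $\mathbb G(q)$ be $n^{-1/2}$ times the centered sum of $\varphi(q;\hat m,\hat\pi)$ over the other half. We claim that
$$\sup_{\mathcal Q}|\mathbb G|=O_p(1),\qquad\sup_{|q-q_0|\le\iota_n}|\mathbb G(q)-\mathbb G(q_0)|=o_p(1)\quad\text{whenever }\iota_n\to0 .$$
For finite $k$, both $|\varphi|$ and $|\partial_q\varphi|$ are at most $C(1+|Y|^k)$. Thus $E\mathbb G(q_0)^2+E\int_{\mathcal Q}(\mathbb G')^2\le C$, and the Cauchy–Schwarz inequality proves the claim.

For $k=\infty$, the only nonsmooth term is $\delta I[Y\le q]/\hat\pi$. It is bounded and monotone in $q$, and its increments have second moment $O(|q-q'|)$. Its $L_2$ bracketing numbers at radius $\epsilon$ are therefore $O(\epsilon^{-2})$. The claim follows from the bracketing maximal inequality (van der Vaart, 1998, Lemma 19.36).

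Consistency of the fits also gives $\|\varphi(q_0;\hat m,\hat\pi)-\varphi(q_0;m,\pi)\|_2=o_p(1)$. Hence $\sup_{\mathcal Q}|\hat F_k-F|=O_p(n^{-1/2})$ and, uniformly on shrinking neighborhoods of $q_0$,
$$\hat F_k(q)=F(q)+\frac1n\sum_{i=1}^n\{\varphi_i(q_0;m,\pi)-\tau\}+o_p(n^{-1/2}).$$

On $\mathcal Q$, the densities $F'$ are equicontinuous and bounded below. The jumps of $\hat F_k$ are at most $1/(c_0n)$. So an approximate root exists with probability tending to one, it is consistent, and
$$\hat q_k-q_0=-\frac1{nT}\sum_{i=1}^n\{\varphi_i(q_0;m,\pi)-\tau\}+o_p(n^{-1/2}).$$
The summands have variance $V_k$ and bounded fourth moments. Also $V_k\ge V_1\ge c$, since $I[Y\le q]$ and $Y$ have strictly negative covariance for $(q,u)$ in the compact set $\mathcal Q\times[-B,B]$. Lyapunov's theorem completes the proof. ∎

**(a) Asymptotic normality.** For $k=1$ and $k=\infty$, the conditions of Lemma 4 follow from (A.3) and (C.5). For the other cases put $a^2=s\log^{3/2}n/n$. Integrating the tail bound $\min(1,Ca^4t^{-4})$ over $0<t\le2B$ gives
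$$E|\hat m-m|^2\le Ca^2,\qquad E|\hat m-m|^3\le Ca^3,\qquad E|\hat m-m|^5\le Ca^4 .$$
The sparsity conditions say that $a^3=o(n^{-1/2})$ for $k=2$ and $a^4=o(n^{-1/2})$ for $k=4$. Condition (C.5) controls the product term.

**(b) The gain.** For $q\in\mathcal Q$, the function $I[y\le q]$ is not almost everywhere a polynomial on the support of $f_0$. Hence $\int(\psi_\infty-\psi_k)^2f(y,u)\,dy$ is positive and continuous on $\mathcal Q\times[-B,B]$. By orthogonality, $V_\infty-V_k\ge c$. Since $V_\infty\le C$, the last assertion of the theorem follows.

**(c) The local risk.** Let $P_n\in\mathcal N_n(s)$. The $P_n$-mean of $\mathrm{TV}\{f(\cdot,m(X)),f(\cdot,m_0(Z))\}$ is at most $2n^{-1/10}$. So $m(X)-m_0(Z)\to0$ in probability, and the law of $(m(X),\pi(X))$ converges to that of $(m_0(Z),\pi_0(Z))$ under $P_0$. Therefore $\sigma_k^2(P_n)\to\sigma_k^2(P_0)$. The sequence was arbitrary and the truncated loss is bounded and continuous, which proves (3.2). ∎

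### Proof of Lemma 1

**(a) Choice of direction.** Here $q_0=q(P_0)$, and unmarked expectations refer to $P_0$. For a square integrable $g(Z,Y)$, put $\bar g=g-Eg$ and
$$\mathcal J(g)=E\big[\delta\bar g+(1-\delta)E(\bar g\mid Z)\big]^2,\qquad\mathcal D(g)=E\big[\bar g\,I[Y\le q_0]\big].$$
Both functionals are continuous in $L_2$. With $h=h(q_0,m_0(Z))$, direct calculation shows that both equal $V_\infty$ at
$$g^*=h-\tau+\{I[Y\le q_0]-h\}/\pi_0(Z).$$

Functions of the form (4.1) are dense in $L_2$. Indeed, suppose $g'$ is orthogonal to all of them. Since $Z$ is bounded, $E[g'e^{tY}\mid Z]=0$ almost surely for all small rational $t$. Uniqueness of Laplace transforms then gives $g'=0$. We may therefore choose $g$ of the form (4.1) with
$$\sigma_g^2:=\frac{\mathcal D(g)^2}{T^2\mathcal J(g)}>\sigma_\infty^2(P_0)-\epsilon .$$

Consider estimating $-\alpha\mathcal D(g)/T$ from one observation of $N(\alpha,1/\mathcal J(g))$, with squared error truncated at $M$. The minimax risk is $E\min(\sigma_g^2G^2,M)$, where $G$ is standard normal. It is also the supremum of the minimax risks over finite rational parameter sets. Choose $M$ and $\mathcal A$ so that the minimax risk over $\mathcal A$ exceeds $\sigma_\infty^2(P_0)-\epsilon$. Then choose $A$ as in Section 4.

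**(b) The limit experiment.** Since $0\le(\log\cosh)''\le1$,
$$0\le\log r_l(y)-s_*\theta y\tanh b_l\le\rho^2y^2/2,\qquad s_*\theta\tanh b_l\to t_l . \tag{A.4}$$
So $r_l(y)\to e^{t_ly}$ locally uniformly. As $Y$ is sub-Gaussian, the convergence also holds in $L_j(P_0)$ for every fixed $j$.

Under $Q_\alpha$, the density of $(Z,\delta,Y)$ relative to $P_0$ is proportional to $D_n+\alpha n^{-1/2}g_n$, where
$$D_n=r_0+An^{-1/2}\sum_{l\ge1}r_l\ge1,\qquad g_n=\sum_{l\ge0}a_lr_l .$$
Here $D_n\to1$ and $g_n\to g$ in every $L_j$. Put $\bar g_n=g_n/D_n-E_{Q_0}(g_n/D_n)$. The likelihood ratio of $Q_\alpha$ to $Q_0$ for $(Z,\delta,Y)$ is exactly $1+\alpha_nn^{-1/2}\bar g_n$, for constants $\alpha_n\to\alpha$. For $(Z,\delta,\delta Y)$ it is therefore
$$1+\alpha_nn^{-1/2}\{\delta\bar g_n+(1-\delta)E_{Q_0}(\bar g_n\mid Z)\}.$$
The term in braces has mean zero, bounded fourth moment, and variance tending to $\mathcal J(g)$. The $n$-sample experiments are thus locally asymptotically normal, and their limit is the normal experiment in (a). This limit does not depend on $A$.

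**(c) The target.** Under $Q_0$, the density of $Y$ converges uniformly near $q_0$ to its density under $P_0$. Also $q(Q_\alpha)\to q_0$. Subtracting the equations that define $q(Q_\alpha)$ and $q(Q_0)$ gives
$$0=\{T+o(1)\}\{q(Q_\alpha)-q(Q_0)\}+n^{-1/2}\{\alpha\mathcal D(g)+o(1)\}.$$
Thus $\sqrt n\{q(Q_\alpha)-q(Q_0)\}\to-\alpha\mathcal D(g)/T$.

We may truncate $\sqrt n\{\hat q-q(Q_0)\}$ to a fixed compact interval without increasing the loss. Every subsequence then has a further subsequence along which this statistic converges in law under each $\alpha\in\mathcal A$. By the asymptotic representation theorem, the limits are the laws of one randomized estimator in the limit experiment (van der Vaart, 1998, Theorems 9.3 and 9.4). The bound follows from (a). ∎

### Proof of Lemma 2

The derivative of $\log\cosh(b_l+\vartheta y)$ in $\vartheta$ is at most $|y|(|b_l|+\vartheta|y|)$ in absolute value. For admissible triples this gives
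$$|\log\tilde r_l(y)-\log r_l(y)|\le C\zeta(|t_ly|+\rho^2y^2).$$
With (A.4) and the sub-Gaussian tails, we obtain, in $L_2(P_0)$,
$$\|\tilde r_l-r_l\|_2+\|\tilde r_l^{1/2}-r_l^{1/2}\|_2\le C\zeta(|t_l|+\rho^2). \tag{A.5}$$
For $l=0$ the right side is $o(n^{-1/2})$.

Consequently, the normalizing constant in (F3) tends to one, $Y$ is uniformly sub-Gaussian under $P^*$, and $P^*(\ell\ne0)=O(n^{-1/2})$. Moreover, the laws of $(Z,\delta,Y)$ under $P^*$ and $Q_\alpha$ differ by $o(n^{-1/2})$ in TV. Since $\mu^2\le2b_\ell^2+2\vartheta^2Y^2$, $b_0=0$ and $s_*b_l^2=t_l^2/\rho^2$, inequality (4.4) follows.

**(a) The index.** Condition on $(Z,Y,\ell)$ with $|Y|\le\log n$. By (F2), the mean of $\vartheta\sum_{j\in S}W_j$ is at most $|t_\ell|+o(1)$ in absolute value. By Hoeffding's inequality, a deviation of fixed size has probability at most $2e^{-c/\rho^2}$. By the choice of the $t_l$, the event $|X^\top\beta|>B$ has negligible probability. Conditioning on its complement preserves (F1) and (C.3), because the event depends only on $X$.

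**(b) The eigenvalues.** By (F2),
$$E^*WW^\top=I+E^*\mu^2\{1_S1_S^\top-\operatorname{diag}(1_S)\},\qquad E^*ZW^\top=E^*(Z\mu)1_S^\top .$$
By (4.2) and (4.4), $E^*XX^\top$ differs from its value under $P_{0,n}$ by $o(1)$ in operator norm. Conditioning changes it negligibly, since $p\le n^{C_0}$. Thus $P^\dagger\in\mathcal P_n(s)$ for large $n$.

**(c) The distance and the quantile.** The law of $(Z,\delta,Y)$ is within $O(\rho^2+n^{-1/2})$ of $P_0$ in TV. On $\ell=0$, Pinsker's inequality shows that the conditional law of $W$ is within $C\rho|Y|$ of the uniform law. Hence $\mathrm{TV}(P^\dagger,P_{0,n})=O(n^{-1/8})$, and $P^\dagger\in\mathcal N_n(s)$.

Finally, the distribution functions of $Y$ under $P^\dagger$ and $Q_\alpha$ differ by $o(n^{-1/2})$. The former has a density bounded below on $\mathcal Q$. So the quantiles differ by $o(n^{-1/2})$. ∎

### Proof of Theorem 3

Fix $\epsilon>0$ and make the choices in Lemma 1. Put
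$$s_*=\lfloor\min(s/3,n^{3/4})\rfloor,\qquad\theta^2=n^{-1/4}/s_*,\qquad\vartheta=\theta,\qquad\xi=1 .$$
Then (4.2) holds and $s_*\log n/n^{3/4}\to\infty$. Form $s_*$ disjoint blocks of coordinates of $W$, each of size $K=\lfloor(p-d)/s_*\rfloor$. Choose $S$ by taking one uniform coordinate from each block.

Under $P^*$, the variables $(Z_i,\delta_i,Y_i,\ell_i)_{i\le n}$ have law $Q_\alpha^n$ for every $S$. Condition on them. By (F2), after averaging over $S$, the likelihood ratio of the matrix $(W_{ij})$ to a matrix of fair signs is
$$\prod_{\text{blocks}}\ \frac1K\sum_{j\in\text{block}}\ \prod_{i=1}^n(1+\mu_iW_{ij}).$$
Its second moment under fair signs equals
$$\Big[1+\frac1K\Big\{\prod_{i=1}^n(1+\mu_i^2)-1\Big\}\Big]^{s_*}\le\exp\Big\{\frac{s_*}K\exp\Big(\sum_{i=1}^n\mu_i^2\Big)\Big\}.$$
By (4.4), $\sum_i\mu_i^2=O_p(n^{3/4}/s_*)=o_p(\log n)$. Also $s_*/K=O(n^{-c})$. So the second moment tends to one in probability, and the conditional TV distance tends to zero in mean.

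The data are therefore within $o(1)$ in TV of the *reference sample*: $n$ draws of $(Z,\delta,\delta Y)$ from $Q_\alpha$, together with independent fair signs. By Lemma 2, the same is true with $P^\dagger$ in place of $P^*$. The function $\min(x^2,M)$ is bounded and Lipschitz, so for each $\alpha\in\mathcal A$,
$$\sup_{P\in\mathcal N_n(s)}E_P\min\big[n\{\hat q-q(P)\}^2,M\big]\ge E_{\mathrm{ref},\alpha}\min\big[n\{\hat q-q(Q_\alpha)\}^2,M\big]-o(1). \tag{A.6}$$
On the reference sample, $\hat q$ is a randomized estimator of the kind in Lemma 1. Apply that lemma and let $\epsilon\to0$. ∎

### Proof of Theorem 4

It suffices to prove (A.6) for each fixed $\alpha\in\mathcal A$. We map a graph to a data set. Without a clique, the output is the reference sample. With a clique, it is close to a mixture of samples from the laws $P^\dagger$.

Choose a rational $\eta\in(0,1/100)$ with $s\ge n^{1/2+9\eta}$ and $p\ge n^{1+18\eta}$. Put
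$$s_*=\lceil n^{1/2+8\eta}\rceil,\qquad\theta=n^{-1/2-\eta},\qquad y_n=(\log n)^{3/4},$$
$$N=\lceil n^{1+17\eta}\rceil,\qquad N_1=\lceil n^{1-3\eta}\rceil,\qquad N_2=\lceil n^{10\eta}\rceil,\qquad\epsilon_n=N_2s_*/N\sim n^{-1/2+\eta}.$$
Then (4.2) holds and $b_l=O(n^{-7\eta})$.

The input graph has $3N$ vertices, and the clique $\mathcal K$, if present, has $3s_*$. Since $(1/2+8\eta)/(1+17\eta)<1/2$, hypothesis (PC) applies. Divide the vertices into fixed sets $\mathcal V_1,\mathcal V_2,\mathcal V_3$ of size $N$. Inside $\mathcal V_2$, fix $N_1$ disjoint groups of size $N_2$. Identify $\mathcal V_3$ with $N$ coordinates of $W$.

**(a) The map.**

*Step 1.* Draw $(Z_i,\delta_i,Y_i)_{i\le n}$ from $Q_\alpha$, and assign each $i$ independently to a uniformly chosen group. By (A.4), for $|y|\le y_n$ and large $n$,
$$Q_\alpha(\ell\ne0\mid z,y)\le Cn^{-1/2}e^{Cy_n}\le\epsilon_n .$$
If $|Y_i|\le y_n$, give $i$ the provisional label $\ell_i^\circ=l$ with probability $Q_\alpha(l\mid Z_i,Y_i)/\epsilon_n$, for each $l\ge1$. In all remaining cases set $\ell_i^\circ=0$.

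If some $|Y_i|>y_n$, or some group receives more than $2n/N_1$ indices, fill $W$ with fair signs and stop. This has negligible probability.

*Step 2.* Let $\nu_1$ be $N(1/\log n,1)$ conditioned on $|x|\le\frac12\log n$. Its density is at most $2\phi$ for large $n$, so $\nu_0=2N(0,1)-\nu_1$ is a probability law. For $v\in\mathcal V_1\cup\mathcal V_2$ and $j\in\mathcal V_3$, draw $G_{vj}$ from $\nu_1$ if $vj$ is an edge and from $\nu_0$ otherwise.

A fair random edge produces exactly $N(0,1)$. A clique edge produces $N(1/\log n,1)$ up to negligible TV distance.

*Step 3.* Define the $n\times2N$ matrix
$$\Gamma_{iv}=(\log n)^2\times\begin{cases}\theta Y_i/s_*,&v\in\mathcal V_1,\\ b_{\ell_i^\circ},&v\text{ in the group assigned to }i,\\0,&\text{otherwise.}\end{cases}$$
Its $\mathcal V_1$ part has rank one. Its $\mathcal V_2$ part is block diagonal after reordering the rows. Therefore
$$\|\Gamma\|_{\mathrm{op}}^2\le(\log n)^4\Big\{\frac{\theta^2ny_n^2N}{s_*^2}+\frac{2nN_2}{N_1}\max_lb_l^2\Big\}=O(n^{-\eta}\log^6n).$$
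Set $\widetilde W=\Gamma G+(I-\Gamma\Gamma^\top)^{1/2}G'$, where $G'$ is a new $n\times N$ matrix of independent standard normal variables.

*Step 4.* Write $\tanh x=\sum_k\gamma_kx^k$ near zero, and fix an integer $k_0\ge4/(7\eta)$. Define the odd polynomial
$$\chi(x)=\sum_{k\le k_0}\gamma_k(\log n)^{-k}\mathrm{He}_k(x).$$
Draw $W_{ij}\in\{-1,1\}$ with mean $\chi(\widetilde W_{ij})$ truncated to $[-1,1]$. Fill the other $p-d-N$ columns with fair signs. Output $(Z_i,W_i,\delta_i,\delta_iY_i)_{i\le n}$.

We record one property of Step 4. The mean of $\mathrm{He}_k$ under $N(a,1)$ is $a^k$, and $|\chi(x)|\le1$ for $|x|\le c\log n$. Hence, uniformly over $|x|\le Cn^{-7\eta}$,
$$\widetilde W_{ij}\sim N(x\log n,1)\quad\Longrightarrow\quad EW_{ij}=\tanh x+O(n^{-4}). \tag{A.7}$$

**(b) No clique.** Given the variables of Step 1, the entries of $\widetilde W$ are independent and standard normal. Since $\chi$ is odd, the $W_{ij}$ are independent fair signs. The output is the reference sample.

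**(c) A planted clique.** Let $D$ be the number of groups that meet $\mathcal K$, and put
$$S=\mathcal K\cap\mathcal V_3,\qquad\vartheta=\theta|\mathcal K\cap\mathcal V_1|/s_*,\qquad\xi=D/(N_1\epsilon_n).$$
The probability that some group contains two clique vertices is at most $N_1\epsilon_n^2=O(n^{-\eta})$.

The counts $|S|$ and $|\mathcal K\cap\mathcal V_1|$ are hypergeometric with mean $s_*$, and $s_*^{-1/2}=o(\zeta)$. The number of clique vertices in the groups is hypergeometric with mean $N_1\epsilon_n\sim n^{1/2-2\eta}$. By Chebyshev's inequality, with probability tending to one the triple is admissible and no group contains two clique vertices. Fix such a $\mathcal K$.

Set $\ell_i=\ell_i^\circ$ if the group assigned to $i$ meets $\mathcal K$, and $\ell_i=0$ otherwise. Condition on the variables of Step 1, outside the stopping event. Up to negligible TV distance, the entries of $\widetilde W$ are then independent normal variables with variance one and means
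$$(\log n)(b_{\ell_i}+\vartheta Y_i)\,I[j\in S].$$
By (A.7) and $nN=o(n^4)$, the conditional law of $(W_{ij})$ is within $o(1)$ of the law in (F2).

It remains to check (F3). The vectors $(Z_i,\delta_i,Y_i,\ell_i)$ are independent and identically distributed. On $|y|\le y_n$, their density, apart from the normalizing constant of $Q_\alpha$, is
$$\xi\omega_lr_l\quad(l\ge1),\qquad\omega_0r_0+(1-\xi)\sum_{l'\ge1}\omega_{l'}r_{l'}\quad(l=0).$$
The corresponding expressions in (F3) are $\xi\omega_l\tilde r_l$ and $\omega_0\tilde r_0$. We bound the squared $L_2(P_0)$ distances between their square roots using (A.5).

- For $l\ge1$, the squared distance is $O(n^{-1/2}\zeta^2)=o(1/n)$.
- For $l=0$, we have $\omega_0\tilde r_0\ge1/2$. So the squared distance is $O\{\zeta^2\rho^4+(1-\xi)^2/n\}=o(1/n)$.
- The region $|y|>y_n$ has negligible mass under both laws.

Both normalizing constants tend to one, so the squared Hellinger distance between the two laws is $o(1/n)$. Their $n$-fold products are therefore within $o(1)$ in TV. By Lemma 2, the output is within $o(1)$ of a sample from $P^\dagger$, uniformly over the cliques considered.

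**(d) The test.** Run the estimator on the output, and accept with probability
$$M^{-1}\min\big[n\{\hat q-q(Q_\alpha)\}^2,M\big].$$

This test can be implemented in polynomial time with $o(1)$ error. On $|y|\le y_n$, the unnormalized density $\sum_l\omega_lr_l$ is at most $2$ for large $n$, so $Q_\alpha$ can be sampled by rejection from $P_0$. The empirical quantile of $n^2$ further draws approximates $q(Q_\alpha)$ to within $o_p(n^{-1/2})$. The remaining real-valued calculations only set the probabilities of discrete choices, and $\|\Gamma\|_{\mathrm{op}}\le1/2$ for large $n$. Carrying them out to a sufficiently small inverse polynomial error therefore changes the output law by $o(1)$.

By (b), without a clique, $M$ times the acceptance probability equals the expectation on the right of (A.6), up to $o(1)$. By (c) and Lemma 2, with a clique it is at most the left side of (A.6) plus $o(1)$. Hypothesis (PC) gives (A.6). Since $\mathcal A$ is finite and $\epsilon$ is arbitrary, Lemma 1 completes the proof. ∎
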